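# Input Models for Which Recursive Likelihood Estimation Converges in Every Markov Chain They Drive

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simulated Markov chain has two ingredients: a distribution of random events, which depends on an unknown vector parameter, and a rule that turns events into transitions. We ask which event distributions make projected recursive likelihood estimation converge for every irreducible, aperiodic finite chain they drive, on every compact convex constraint set containing the true parameter. For positive, continuously differentiable distributions on finitely many events, we give the complete list. If the model has rank at least two somewhere and at least four of its probabilities vary, it must be a model of competing exponential clocks with affine rates. The only other solutions are monotone single-index models and a three-event family attached to plane cubic curves. For every model of rank at least two outside the list, we construct a chain and a constraint set that trap the estimator. For controlled chains built from clocks, under uniform identifiability and regularity conditions, we also prove convergence of a joint identification and optimization scheme.

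## INTRODUCTION

Likelihood methods have long been used in the adaptive control of Markov chains (Mandl, 1974; Borkar and Varaiya, 1979). The paper that prompted this work, cited as (Source), couples a projected likelihood recursion with the gradient method of (Marbach and Tsitsiklis, 2001). Its unknown parameter is a scalar, and its key hypothesis is that every transition probability is monotone in that parameter. The expected update then points toward the true value.

In a discrete-event simulation, transition probabilities are not specified directly. One chooses an *input model*, which is a distribution on events such as arrivals and services, and then chooses the system logic. Several events may cause the same transition, so each transition probability is a sum of event probabilities. Changing an admission rule changes which sums occur. This suggests a question: with several unknown parameters, which input models make the recursion converge whatever the system logic?

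Several earlier results bear on it. The likelihood of coarsened categorical data is concave when the parameters are the probabilities themselves, a fact used for example in (Fotakis et al., 2021). Pseudolinear functions, which are the natural extension of monotone functions to several variables, have been characterized one function at a time (Chew and Choo, 1984; Rapcsák, 1991; Ivanov, 2025). Three such functions in the plane with constant sum define a hexagonal web of lines, and these webs come from cubic curves (Graf and Sauer, 1924; Blaschke and Bol, 1938). Finally, injective maps that preserve sufficiently many lines are projective (Artstein-Avidan and Slomka, 2016). In our problem the model need not be injective, its image may be curved, and its rank may vary.

Our main result, Theorem 13, answers the question for all positive, continuously differentiable input models on finitely many events. Convergence is required on every compact convex constraint set containing the true parameter. Apart from two explicit families, of rank one and rank two, the event probabilities must be ratios of affine functions with a common denominator. The numerical example of (Source) has this form in its unknown parameter. To our knowledge the classification is new. The planar geometry of the rank-two family is classical, and we credit it where it is used.

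The next section reduces convergence to a monotonicity property. We then classify the models with that property, apply the result to adaptive optimization, and close with a small queueing example.

## MARKOV CHAINS DRIVEN BY AN INPUT MODEL

Let $\Omega\subset\mathbb R^d$ be open and convex, and let $E$ be a finite set of events.

**Assumption 1.** *The input model $p=(p_e)_{e\in E}$ consists of positive $C^1$ functions on $\Omega$ with sum one.*

For $A\subset E$ write $p_A=\sum_{e\in A}p_e$. An event $e$ is *moving* if $p_e$ is not constant. The *rank* of $p$ is the largest rank of its Jacobian on $\Omega$.

A *system* is a finite set $S$ with a map $\phi:S\times E\to S$ such that the matrix
$$P_{ij}(\theta)=\sum_{e:\ \phi(i,e)=j}p_e(\theta)$$
is irreducible and aperiodic. We observe the chain $\{i_n\}$ with matrix $P(\theta^*)$. Sums over $j$ below omit the entries that vanish identically. The letters $c,C$ denote positive constants.

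### Recursive Estimation

Let $\Theta\subset\Omega$ be compact and convex, and put $\ell_{ij}=\nabla\log P_{ij}$. The recursion of (Source) is
$$\theta_{n+1}=\Pi_\Theta\big[\theta_n+\mu\gamma_n\,\ell_{i_ni_{n+1}}(\theta_n)\big],\tag{1}$$
where $\Pi_\Theta$ is the Euclidean projection and $\mu>0$.

**Assumption 2.** *The stepsizes are positive and nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*

We fix such a sequence throughout.

**Definition 3.** The model $p$ is *reliable* if $P(\theta_n)\to P(\theta^*)$ almost surely for every system, every initial state, every compact convex $\Theta\subset\Omega$, all $\theta_0,\theta^*\in\Theta$, and every $\mu>0$.

If $P$ is injective on $\Theta$, this convergence means $\theta_n\to\theta^*$.

Call a function on $\Omega$ *monotone* if it is weakly monotone on every segment. Call a $C^1$ function *pseudolinear* if it is monotone and its differential vanishes either everywhere or nowhere. We write $df$ for the differential and $\partial_v$ for the derivative in direction $v$.

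**Lemma 4.** *Let $f$ be $C^1$ and monotone, with $df(\theta)\ne0$. Then $f(\theta')-f(\theta)$ and $df(\theta)(\theta'-\theta)$ have the same sign for all $\theta'\in\Omega$. In particular, the level set through $\theta$ is the intersection of $\Omega$ with a hyperplane.*

*Proof.* If $df(\theta)(\theta'-\theta)\neq0$, use monotonicity on the segment from $\theta$ to $\theta'$. The remaining case follows by approaching $\theta'$ from both sides of the hyperplane. ∎

We will use the following standard fact several times.

**Lemma 5.** *Let $x_n\ge0$ satisfy $\sum\gamma_n1\{x_n\ge\varepsilon\}<\infty$ for every $\varepsilon>0$. Suppose that $|x_{n'}-x_n|\le C\sum_{k=n}^{n'-1}\gamma_k+\delta_n$ for all $n'>n$, where $\delta_n\to0$. Then $x_n\to0$.*

*Proof.* If $x_n\ge\varepsilon$, let $n'$ be the first later index with $x_{n'}<\varepsilon$. It exists because $\sum\gamma_k=\infty$. Then $x_n\le\varepsilon+C\sum_{k\ge n}\gamma_k1\{x_k\ge\varepsilon\}+\delta_n$, so $\limsup x_n\le\varepsilon$. ∎

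### A Criterion for Convergence

The expected direction at state $i$ is $\ell_i(\theta)=\sum_jP_{ij}(\theta^*)\ell_{ij}(\theta)$. Since $\sum_jdP_{ij}=0$,
$$D_i(\theta):=\langle\ell_i(\theta),\theta^*-\theta\rangle=\sum_j\frac{P_{ij}(\theta^*)-P_{ij}(\theta)}{P_{ij}(\theta)}\;dP_{ij}(\theta)(\theta^*-\theta).\tag{2}$$
This is the vector form of the computation in Lemma 5 of (Source). Let $\pi$ be the stationary distribution of $P(\theta^*)$.

**Lemma 6.** *Suppose $\sum_i\pi_iD_i(\theta^\circ)<0$. Then there is a polytope $\Theta\subset\Omega$, with vertex $\theta^\circ$ and with $\theta^*$ in its interior, that has the following property. For every $\theta_0\in\Theta$ close enough to $\theta^\circ$, the probability that $\theta_n\to\theta^\circ$ tends to one as $\mu\to0$.*

We call such a point $\theta^\circ$ a *trap*.

*Proof.* Put $v=\sum_i\pi_i\ell_i(\theta^\circ)$. Let $\Theta$ be the convex hull of $\theta^\circ$ and a small cube centered at $\theta^*$. If the cube is small enough, then $\langle v,\theta-\theta^\circ\rangle\le-2c|\theta-\theta^\circ|$ on $\Theta$ for some $c>0$. Choose $\rho>0$ such that $|\ell_{ij}(\theta)-\ell_{ij}(\theta^\circ)|\le c$ whenever $|\theta-\theta^\circ|\le\rho$.

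Write $x_n=\theta_n-\theta^\circ$ and $Y_n=\ell_{i_ni_{n+1}}(\theta^\circ)-v$. The projection is nonexpansive. Hence, whenever $|x_n|\le\rho$,
$$|x_{n+1}|^2\le|x_n|^2-2c\mu\gamma_n|x_n|+b_n,\qquad b_n=2\mu\gamma_n\langle x_n,Y_n\rangle+C\mu^2\gamma_n^2.$$

Solve the Poisson equation $h(i)-\sum_jP_{ij}(\theta^*)h(j)=\ell_i(\theta^\circ)-v$. Then $Y_n$ is a bounded martingale difference plus $h(i_n)-h(i_{n+1})$. For $\mu\le1$, the total variation of the sequence $\gamma_nx_n$ is bounded by a constant. Doob's inequality for the martingale part and summation by parts for the other part show that $\sup_n|\sum_{k<n}b_k|\to0$ in probability as $\mu\to0$.

If this supremum is at most $\rho^2/2$ and $|x_0|\le\rho/2$, induction gives
$$|x_n|^2+2c\mu\sum_{k<n}\gamma_k|x_k|\le\rho^2\quad\text{for all }n.$$
Lemma 5 now gives $x_n\to0$. ∎

**Theorem 7.** *Under Assumptions 1 and 2, $p$ is reliable if and only if every $p_A$ is pseudolinear. If some $p_A$ is not monotone, there is a system in which $P(\theta)$ determines $p(\theta)$ and which has, for some $\theta^*$, a trap $\theta^\circ$ with $p(\theta^\circ)\ne p(\theta^*)$.*

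*Proof.* Suppose every $p_A$ is pseudolinear. By Lemma 4, each term of (2) is nonnegative, and it is positive unless $P_{ij}(\theta)=P_{ij}(\theta^*)$. Also,
$$\mathbb E\big[|\theta_{n+1}-\theta^*|^2\mid i_0,\dots,i_n\big]\le|\theta_n-\theta^*|^2-2\mu\gamma_nD_{i_n}(\theta_n)+C\gamma_n^2.\tag{3}$$
Thus $\mathbb E\sum\gamma_nD_{i_n}(\theta_n)<\infty$.

Put $x_n=|P(\theta_n)-P(\theta^*)|$, fix $\varepsilon>0$, and choose $k$ such that $P(\theta^*)^k$ has positive entries. By compactness, $\max_iD_i(\theta_n)$ is bounded away from zero when $x_n\ge\varepsilon$. The $D_i$ are uniformly continuous, and $|\theta_{n+k}-\theta_n|\le Ck\gamma_n$. For large $n$ it follows that
$$\mathbb E\,D_{i_{n+k}}(\theta_{n+k})\ge c\,\Pr(x_n\ge\varepsilon).$$
Since $\sum(\gamma_n-\gamma_{n+k})<\infty$, we obtain $\sum\gamma_n1\{x_n\ge\varepsilon\}<\infty$ almost surely. Lemma 5 proves reliability.

Next suppose that $p_A$ is nonconstant and $dp_A(\theta^\circ)=0$. Take the two-state system that records whether the last event was in $A$. Started at $\theta^\circ$, the recursion never moves, whatever $\theta^*$ is. So $p$ is not reliable.

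Finally suppose that $p_A$ is not monotone. Replacing $A$ by its complement if necessary, its restriction $g$ to some line satisfies $g(t_2)>\max\{g(t_1),g(t_3)\}$ with $t_1<t_2<t_3$. After $t_2$, and before $g$ first returns to this maximum, there is a point $t$ with $g'(t)<0$. At this point $g(t)>g(t_1)$. Let $\theta^\circ$ and $\theta^*$ correspond to $t$ and $t_1$. Then
$$\big(p_A(\theta^*)-p_A(\theta^\circ)\big)\;dp_A(\theta^\circ)(\theta^*-\theta^\circ)<0.$$

Take as states $0$, the elements of $E$, and the pairs $(k,b)$ with $1\le k\le M$ and $b\in\{0,1\}$. When event $e$ occurs, the chain moves as follows:

- from $0$ to $e$;
- from any element of $E$ to $(1,1_A(e))$;
- from $(k,b)$ to $(k+1,1_A(e))$ if $k<M$;
- from $(M,b)$ to $0$ if $e\in A$, and to itself otherwise.

This chain is irreducible and aperiodic, and row $0$ displays $p$. By (2), $D_i(\theta^\circ)$ is the same negative number for all $i\ne0$. Neither that number nor $D_0(\theta^\circ)$ depends on $M$, while $\pi_0\le1/M$. Lemma 6 therefore applies for large $M$. ∎

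## CLASSIFICATION OF RELIABLE MODELS

We need two identities, both checked by expansion. Let $L$ be a smooth field of linear forms, let $v,w$ be constant vectors with $L(v)\ne0$, and put $z=L(w)v-L(v)w\in\ker L$. Then
$$\partial_v\frac{L(w)^2}{L(v)}-\partial_wL(w)=\frac{L(w)}{L(v)}\big(\partial_vL(w)-\partial_wL(v)\big)-\frac{(\partial_zL)(z)}{L(v)^2}.\tag{4}$$
If $L_1+L_2+L_3=0$ and $J=L_1(v)L_2(w)-L_1(w)L_2(v)$, then
$$\sum_{j=1}^3\frac{L_j(w)^2}{L_j(v)}=-\frac{J^2}{L_1(v)L_2(v)L_3(v)}.\tag{5}$$
Sums of this kind are familiar from the converse of Abel's theorem; see (Griffiths, 1976) for that subject.

### Three Families

A **clock model** has $p_e=r_e/r$, where the $r_e$ are positive affine functions on $\Omega$ and $r=\sum_er_e$. Thus $p_e$ is the probability that the exponential clock with rate $r_e$ rings first. Direct differentiation gives
$$dp_A(\theta)(\theta'-\theta)=\frac{r(\theta')}{r(\theta)}\big(p_A(\theta')-p_A(\theta)\big),\tag{6}$$
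so every $p_A$ is pseudolinear. Constant models are included.

A **single-index model** has $p=q\circ f$. Here $f$ is nonconstant and pseudolinear, and $q$ is a $C^1$ curve of probability vectors such that each derivative $q_A'$ vanishes everywhere or nowhere. Again every $p_A$ is pseudolinear.

For the third family, let $G$ be a real cubic form in three variables, and put
$$F(y,v)=G(v_1,\ v_2,\ y_1v_2-y_2v_1),\qquad y,v\in\mathbb R^2.$$
The arguments of $G$ are coordinates of the line through $y$ with direction $v$. So $G=0$ is a cubic curve in the space of lines.

Let $\Omega'\subset\mathbb R^2$ be an open convex set on which $F(y,\cdot)$ has three distinct real zero directions. Its linear factors can be scaled to sum to zero, uniquely up to a common factor. Hence there are smooth fields of linear forms $L_j$ on $\Omega'$, unique up to order, with
$$L_1+L_2+L_3=0,\qquad F(y,v)=\frac{L_1(v)L_2(v)L_3(v)}{\det(L_1,L_2)^2}.\tag{7}$$

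The next lemma, and the planar part of Lemma 12, are a form of the theorem of (Graf and Sauer, 1924). The description by a cubic first integral is in (Agafonov, 2018). We give proofs because we need the normalization (7) on the whole domain.

**Lemma 8.** *There are pseudolinear functions $q_j$ on $\Omega'$ with $dq_j=L_j$.*

*Proof.* We have $F(y+tv,v)=F(y,v)$. If $L_j(y)(z)=0$ with $z\ne0$, then exactly one of the three forms annihilates $z$ at each point of the chord through $y$ in direction $z$. By continuity it is always $L_j$. So the last term of (4) vanishes for each $L_j$.

The sum (5) equals $-\det(v,w)^2/F(y,v)$, which is constant in direction $v$. Summing (4) over $j$ therefore gives
$$\sum_j\kappa_j\,\frac{L_j(w)}{L_j(v)}=0$$
for independent $v,w$ with $F(y,v)\ne0$, where $\kappa_j$ is the curl of $L_j$. Fix $w$ with $L_j(w)\ne0$, and let $v$ approach the zero direction of $L_j$. The other two terms stay bounded, so $\kappa_j=0$.

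Thus $L_j=dq_j$ for some $q_j$. Along any chord, the derivative of $q_j$ vanishes everywhere or nowhere. So $q_j$ is pseudolinear. ∎

A **cubic model** has exactly three moving events, with probabilities $q_j\circ\Phi$. Here $\Phi=(r_1/r,\ r_2/r)$ maps $\Omega$ into $\Omega'$, and $r,r_1,r_2$ are linearly independent affine functions with $r>0$. The map $\Phi$ has rank two everywhere and traverses the image of each segment monotonically. Every $p_A$ is a constant, or a constant plus $\pm q_j\circ\Phi$, so it is pseudolinear.

### Regularity

In the next two lemmas, $f_1,f_2,f_3$ are $C^1$ monotone functions on $\Omega$ with constant sum. Let $U$ be the open set where $df_1$ and $df_2$ are independent. The first proof uses smoothing by integration, a standard device for functional equations (Aczél, 1966).

**Lemma 9.** *The $f_j$ are $C^\infty$ on $U$.*

*Proof.* Suppose they are $C^k$ on $U$, with $k\ge1$. Take any point of $U$ as the origin and subtract constants so that $f_j(0)=0$. Choose coordinates $(a,b)\in\mathbb R^{d-1}\times\mathbb R$ with $\partial_bf_j(0)\ne0$ for all $j$. By Lemma 4, for small $t$ the set $\{f_j=t\}$ is the zero set of an affine function
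$$\xi_j(t)=b-x_j(t)\cdot a-y_j(t).\tag{8}$$
The implicit function theorem, applied at $d$ affinely independent values of $a$, shows that $z_j=(x_j,y_j)\in\mathbb R^d$ is a $C^k$ function of $t$.

For small $s,t$ there is a point near the origin where $(f_1,f_2,f_3)=(s,-s-t,t)$. The three differentials there are pairwise independent and sum to zero. So the points $z_1(s)$, $z_2(-s-t)$, $z_3(t)$ are distinct and collinear:
$$\big(z_2(-s-t)-z_1(s)\big)\wedge z_3(t)=z_2(-s-t)\wedge z_1(s).$$
Integrate against a smooth bump function $\chi(s)$ to get $n_\chi(t)\wedge z_3(t)=m_\chi(t)$. Here $n_\chi$ is smooth. The function $m_\chi$ is $C^{k+1}$, being a convolution of two $C^k$ functions.

The vector $z_2(0)-z_1(0)$ is nonzero and has last coordinate zero. For small $s\ne0$, the vector $z_2(-s)-z_1(s)$ is a nonzero multiple of $z_3(0)-z_1(s)$, whose last coordinate is $-y_1(s)\ne0$. We can therefore choose two bumps whose vectors $n_\chi(0)$ are independent. The two resulting equations form an injective linear system for $z_3(t)$ with $C^{k+1}$ coefficients.

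So $z_3$ is $C^{k+1}$ near zero. Since $y_3'(0)\ne0$, so is $f_3$. Symmetry and induction finish the proof. ∎

**Lemma 10.** *If $U$ is nonempty, then $U=\Omega$.*

*Proof.* Fix $\theta^1\in\Omega$. Choose $\theta^0\in U$ with $f_j(\theta^0)\ne f_j(\theta^1)$ for all $j$. Put $v=\theta^1-\theta^0$ and $\theta^t=\theta^0+tv$. There are balls of some radius $\rho$ in $\Omega$, centered at $\theta^0$ and $\theta^1$, on which each $f_j$ has disjoint ranges.

If $df_j(\theta^t)\neq0$, the level hyperplane through $\theta^t$ misses one of these balls. Its distance to either center is at most $|\partial_vf_j|/|df_j|$. Hence
$$|\partial_vf_j(\theta^t)|\ge\rho\,|df_j(\theta^t)|,\qquad0\le t\le1.\tag{9}$$

Take $L_j=df_j$, and choose $w$ such that $J\ne0$ at $\theta^0$. Suppose $J(\theta^t)$ has a first zero at $t=\tau\le1$. For $t<\tau$ we have $\theta^t\in U$, and $b_j:=\partial_vf_j\ne0$ by (9). The right side of (4) vanishes there, because $L_j$ is a differential and the level sets are flat. Summing (4) over $j$ and using (5) gives
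$$J^2=\kappa\,|b_1b_2b_3|\quad\text{on }[0,\tau),$$
with a constant $\kappa>0$.

Up to sign, $J$ can be computed from any two of the three forms. So (9) gives $|J|\le C|b_jb_k|$ for $j\ne k$. Multiplying these three inequalities,
$$|J|^3\le C^3|b_1b_2b_3|^2=C^3J^4/\kappa^2.$$
Thus $|J|\ge\kappa^2/C^3$ on $[0,\tau)$, a contradiction. Therefore $\theta^1\in U$. ∎

### Four or More Moving Events

**Lemma 11.** *Suppose $p$ has rank at least two, has at least four moving events, and $p_A$ is monotone whenever $|A|\le3$. Then $p$ is a clock model.*

*Proof. Step 1: second derivatives.* Let $A,B$ be disjoint with $|A\cup B|\le3$. Lemmas 9 and 10 apply to $p_A$, $p_B$, $-p_{A\cup B}$. So $dp_A$ and $dp_B$ are independent everywhere or nowhere, and in the first case both functions are smooth.

Some two events have independent differentials. Any other moving event has, at some point, a differential independent of one of those two. Hence every moving $p_e$ is smooth, with nowhere vanishing differential.

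Fix $\theta$. For $|A|\le3$, let $L_A=dp_A(\theta)$ and let $Q_A$ be the Hessian quadratic form. If $L_A=0$, monotonicity gives $Q_A=0$. Otherwise $Q_A$ vanishes on $\ker L_A$ by Lemma 4, so $Q_A=L_AK_A$ for a unique linear form $K_A$. For $A,B$ as above with $L_A,L_B\ne0$, we claim that
$$K_A-K_B\in\mathbb R\,(L_A+L_B).\tag{10}$$
There are three cases.

- If $L_A,L_B$ are independent, restrict $Q_{A\cup B}=(L_A+L_B)K_B+L_A(K_A-K_B)$ to $\ker(L_A+L_B)$. There the left side vanishes and $L_A$ is a nonzero form, so $K_A-K_B$ vanishes.
- If $L_A+L_B=0$, then $Q_A+Q_B=0$, so $K_A=K_B$.
- Otherwise the differentials are dependent everywhere. Locally $p_B=\chi\circ p_A$ with $\chi'\neq0$, and $K_B-K_A=(\chi''/\chi')L_A$.

*Step 2: three events at a time.* Consider distinct events $1,2,3$ such that $X=L_1$ and $Y=L_2$ are independent, $Z=L_3\ne0$, and $T=X+Y+Z\ne0$. We show that $K_1=K_2$. By (10),
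$$K_1-K_3=\alpha(X+Z),\qquad K_2-K_3=\beta(Y+Z),\qquad K_{\{1,2\}}-K_3=\delta T.$$
The equation $Q_1+Q_2=Q_{\{1,2\}}$ becomes
$$(\alpha-\delta)X(X+Z)+(\beta-\delta)Y(Y+Z)=2\delta XY.\tag{11}$$
Restricting to $\ker Y$ shows that $\alpha=\delta$ or $X+Z\in\mathbb RY$. Likewise, $\beta=\delta$ or $Y+Z\in\mathbb RX$. If $\alpha=\beta=\delta$, then (11) makes all three zero and we are done.

By symmetry it remains to treat $X+Z=bY$. Then $T=(1+b)Y$, so $b\ne-1$. Also $Y+Z=T-X\notin\mathbb RX$, so $\beta=\delta$, and (11) reads $(\alpha-\delta)b=2\delta$.

If $b=0$, then $\beta=\delta=0$ and $X+Z=0$, so $K_1=K_3=K_2$. If $b\ne0$, factoring $Q_1+Q_3$ gives $K_{\{1,3\}}=K_3+\alpha X$. Apply (10) to $\{1,3\}$ and $\{2\}$:
$$(\alpha+\beta)X-\beta T\in\mathbb RT.$$
Hence $\alpha=-\delta$, and then $\delta(1+b)=0$. Again $\alpha=\beta=\delta=0$.

*Step 3: a common form.* Let $m\ge4$ be the number of moving events, and let $L_1,L_2$ be any independent pair. Some other moving event $e$ has $L_1+L_2+L_e\ne0$. Otherwise the sum of all differentials would be $(3-m)(L_1+L_2)\ne0$.

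Step 2 thus gives $K_1=K_2$ for every independent pair. Two moving events with parallel differentials can be compared through a third event independent of both. So the $K_e$ of all moving events equal one smooth field of linear forms, which we write as $-2\omega$. For every $e$, with $L=dp_e$,
$$\partial_v\partial_wp_e=-L(v)\omega(w)-L(w)\omega(v).\tag{12}$$

*Step 4: integration.* Put $R(v,w)=\partial_v\omega(w)+\omega(v)\omega(w)$. Differentiating (12) gives
$$\partial_z\partial_v\partial_wp_e=2\big[L(v)\omega(w)\omega(z)+L(w)\omega(v)\omega(z)+L(z)\omega(v)\omega(w)\big]-L(v)R(z,w)-L(w)R(z,v).$$
So $L(v)R(z,w)+L(w)R(z,v)$ is symmetric in $(v,w,z)$. Comparing its values at $(v,v,z)$ and $(v,z,v)$ gives
$$L(v)\big[2R(z,v)-R(v,z)\big]=L(z)R(v,v).$$
This holds for two independent forms $L$. Hence $2R(z,v)=R(v,z)$ for a dense set of pairs $(v,z)$, and so for all pairs. Exchanging $v$ and $z$ yields $R=0$.

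In particular $\omega$ is closed, so $\omega=d\log r$ for a positive function $r$ on $\Omega$. The Hessian of $r$ is $rR=0$. By (12), the Hessian of $rp_e$ also vanishes. Thus every $r_e=rp_e$ is affine. ∎

### Three Moving Events

**Lemma 12.** *Suppose $p$ has rank two and exactly three moving events, each with monotone probability. Then $p$ is a cubic model.*

*Proof.* By Lemmas 9 and 10, the moving probabilities $p_1,p_2,p_3$ are smooth and have pairwise independent differentials everywhere.

We first reduce to the plane. Near any point, use the affine functions (8). Collinearity gives $\xi_3(-s-t)=\alpha\,\xi_1(s)+\beta\,\xi_2(t)$, where $\alpha,\beta$ are smooth nonvanishing functions of $(s,t)$. Applying $\partial_s-\partial_t$ shows that $\alpha\xi_1'-\beta\xi_2'\in\operatorname{span}(\xi_1,\xi_2)$. Hence
$$W:=\operatorname{span}(\xi_1,\xi_1',\xi_2)=\operatorname{span}(\xi_1,\xi_2,\xi_2').$$
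This space has dimension three, because $\xi_1'$ is nonzero at a nearby common zero of $\xi_1$ and $\xi_2$.

The $t$-derivatives of the first basis lie in $W$, and so do the $s$-derivatives of the second. Thus $W$ does not depend on $(s,t)$. It is the span of the equations of all nearby level hyperplanes, so it does not depend on the coordinates either. By connectedness, a single space $W$ serves on all of $\Omega$.

At each point of $\Omega$, some element of $W$ is nonzero. The positive multiples of the evaluation functionals therefore form an open convex cone in $W^*$ that omits the origin. By separation, some $r\in W$ is positive on $\Omega$. Complete it to a basis $r,r_1,r_2$, and put $\Phi=(r_1/r,r_2/r)$.

The image $\Omega'=\Phi(\Omega)$ is open and convex. Every level hyperplane has its equation in $W$. Hence $p_j=q_j\circ\Phi$, where the $q_j$ are smooth and have straight level sets.

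Define $F$ by (7), with $L_j=dq_j$. Identities (4) and (5) give $\partial_vF(y,v)=0$. We claim that any smooth form $F=\sum_{k=0}^nF_k(y)v_1^{n-k}v_2^k$ with this property is a form of degree $n$ in $v_1$, $v_2$ and $y_1v_2-y_2v_1$. Indeed, the equation says
$$\partial_1F_0=0,\qquad\partial_1F_k=-\partial_2F_{k-1},\qquad\partial_2F_n=0.$$
So $\partial_2^{n+1}F_0=0$, and $F_0$ is a polynomial in $y_2$ of degree at most $n$. Subtract a form in $v_1$ and $y_1v_2-y_2v_1$ to cancel $F_0$, divide by $v_2$, and use induction on $n$. The case $n=3$ supplies $G$. ∎

### The Main Result

**Theorem 13.** *Under Assumptions 1 and 2, an input model is reliable if and only if it is a clock model, a single-index model, or a cubic model.*

*In particular, a model of rank at least three, or of rank two with at least four moving events, is reliable exactly when it is a clock model.*

*If a model of rank at least two is not reliable, then $p_A$ is nonmonotone for some set $A$ of at most three events, and the trap of Theorem 7 exists.*

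*Proof.* The three families are reliable by Theorem 7.

Suppose the rank is at least two. Then at least three events move. If $p_A$ is monotone whenever $|A|\le3$, Lemma 11 or Lemma 12 shows that $p$ is a clock model or a cubic model. Otherwise Theorem 7 provides a trap.

Suppose the rank is one and $p$ is reliable. Let $f$ be a moving probability, which is pseudolinear by Theorem 7. Its level sets are convex, and $dp$ vanishes on $\ker df$. So $p=q\circ f$, and restriction to transversal segments shows that $q$ is $C^1$. The identity $dp_A=q_A'(f)\,df$ gives the required condition on $q_A'$.

A model of rank zero is constant. ∎

The obstruction need not disappear under a change of parameters.

**Corollary 14.** *A reliable model of rank at least two with at least four moving events has convex image $p(\Omega)$. In particular, consider two independent coin tosses with success probabilities $a(\theta),s(\theta)\in(0,1)$. Their four outcomes form an unreliable model for every $C^1$ map $(a,s)$ of rank two.*

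*Proof.* A clock model maps the segment between two parameters onto the segment between their distributions. For the coins, all four outcomes move. The image lies in the surface $p_{00}p_{11}=p_{01}p_{10}$ and contains a relatively open piece of it, so it is not convex. ∎

This covers the usual input of a slotted queue, with independent arrivals and services. The classification also extends to continuous inputs.

**Corollary 15.** *Let $\nu_\theta$, $\theta\in\Omega$, be mutually absolutely continuous nonatomic probability measures, with $\theta\mapsto\nu_\theta(B)$ of class $C^1$ for every measurable $B$. Suppose two such functions have independent differentials at some point. Then every finite partition into non-null cells gives a reliable model if and only if there is a positive affine $r$ such that $r(\theta)\nu_\theta(B)$ is affine for every $B$.*

*Proof.* If $r$ exists, every partition gives a clock model.

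Conversely, some finite partition has rank at least two, and hence at least three moving cells. By nonatomicity, one moving cell can be split into two moving cells. By Theorem 13, every refinement of the resulting partition is a clock model. Its denominator $r$ satisfies (12) with $\omega=d\log r$, so the probability of one fixed moving cell determines $r$ up to a constant factor. One denominator therefore serves for all $B$. ∎

For example, the normal family with unknown mean and variance fails this test in any rank-two parametrization, since a proper mixture of two distinct normal laws is not normal.

## ADAPTIVE OPTIMIZATION

We now restore a control $u\in\mathbb R^K$ and rewards $g_i(u,\theta)$, and allow the clocks to depend on the state and the control. Let $\lambda(u)$ be the average reward under $\theta^*\in\Theta$, and let $N=|S|$.

**Assumption 16.**

(a) *On $\mathbb R^K\times\Theta$, the matrix $P$ is irreducible and aperiodic, and each entry is identically zero or at least $\varepsilon>0$. Both $P$ and $g$ are bounded, with bounded first and second derivatives.*

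(b) *$P_{ij}=r_{ij}/r_i$, where each $r_{ij}(u,\cdot)$ is affine and $r_i=\sum_jr_{ij}$ is positive on $\Omega$.*

(c) *$|P(u,\theta)-P(u,\theta^*)|\ge c|\theta-\theta^*|$ for all $u$ and all $\theta\in\Theta$.*

(d) *$\inf_n\gamma_{2n}/\gamma_n>0$.*

### The Algorithm

The scheme is that of (Source), with a vector parameter. Start at a marked state, let $t_m$ be the successive visits to it, and put $T_m=t_{m+1}-t_m$. During cycle $m$, apply control $u_m$ and update $\theta_n$ by (1). At the end of the cycle, set
$$u_{m+1}=u_m+\gamma_m\Big[\sum_{n=t_m}^{t_{m+1}-1}\nabla_ug_{i_n}+\sum_{n=t_m+1}^{t_{m+1}-1}\nabla_u\log P_{i_{n-1}i_n}\sum_{k=n}^{t_{m+1}-1}(g_{i_k}-\tilde\lambda_m)\Big],$$
$$\tilde\lambda_{m+1}=\tilde\lambda_m+\eta\gamma_m\sum_{n=t_m}^{t_{m+1}-1}(g_{i_n}-\tilde\lambda_m).$$
Here $\eta>0$, and $g$ and $P$ are evaluated at $(u_m,\theta_{t_m})$.

We use three facts from (Marbach and Tsitsiklis, 2001), valid under (a). The cycle lengths have geometric tails, uniformly in $u$. The function $\lambda$ has bounded first and second derivatives. Finally, if $\theta_{t_m}$ is replaced by $\theta^*$, the mean update direction of $z=(u,\tilde\lambda)$ is
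$$h(z)=\big(\tau(u)\nabla\lambda(u)+\Delta\,H(u),\ \ \eta\,\tau(u)\Delta\big),\qquad\Delta=\lambda(u)-\tilde\lambda,$$
where $\tau\ge1$ is the mean cycle length, and $\tau$ and $H$ are bounded.

### Convergence of the Algorithm

The argument in (Source) relies on $\sum\gamma_n|\theta_n-\theta^*|<\infty$. Ours needs only the corresponding sum of squared errors.

**Theorem 17.** *Under Assumptions 2 and 16, for all $\mu,\eta>0$, almost surely $\theta_n\to\theta^*$, $\nabla\lambda(u_m)\to0$, and $\tilde\lambda_m$ and $\lambda(u_m)$ converge to a common limit.*

*Proof.* An affine function that is positive on a ball of radius $\rho$ about $\theta^*$ has gradient at most its value at $\theta^*$ divided by $\rho$. So $r_i(u,\theta^*)/r_i(u,\theta)$ is bounded away from zero, uniformly on $\mathbb R^K\times\Theta$. By (2) and (6),
$$D_i(u,\theta)\ge c\,|P_i(u,\theta)-P_i(u,\theta^*)|^2,$$
where $P_i$ is row $i$. Inequality (3) still holds. It shows that $|\theta_n-\theta^*|$ converges and that $\mathbb E\sum\gamma_nD_{i_n}<\infty$.

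Put $V_m=|\theta_{t_m}-\theta^*|^2$. By (c), some row $i$ has squared error at least $cV_m$ at time $t_m$. With conditional probability at least $\varepsilon^N$, cycle $m$ visits $i$ within $N$ steps. At that visit, $D_i\ge cV_m-C\gamma_{t_m}^2$. Hence $\mathbb E\sum_m\gamma_{t_m+N}V_m<\infty$.

The geometric tails give $t_m=O(m)$ almost surely. By (d),
$$\sum_m\gamma_mV_m<\infty\quad\text{almost surely}.\tag{13}$$
In particular $\theta_n\to\theta^*$.

We also have $\sum\gamma_m^2T_m^4<\infty$ almost surely, so eventually $\eta\gamma_mT_m\le1$. From then on, $\tilde\lambda_{m+1}$ is a convex combination of $\tilde\lambda_m$ and bounded rewards. Thus $\tilde\lambda_m$ is bounded. Constants may now depend on the sample path.

Write $z_{m+1}=z_m+\gamma_m(h(z_m)+w_m+b_m)$. Here $w_m$ is the martingale noise of the update computed at $\theta^*$, and $b_m$ is the error caused by using $\theta_{t_m}$. By (a), $|b_m|^2\le CT_m^4V_m$. The conditional means of $\gamma_mT_m^4V_m$ are summable by (13), so $\sum\gamma_m|b_m|^2<\infty$ almost surely.

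Choose $a$ with $2a\eta\ge1+\sup|H|^2$, and define
$$\Psi(z)=e^{a\tilde\lambda}\Big(\Delta+\frac1a\Big),\qquad\psi(z)^2=|\nabla\lambda(u)|^2+\Delta^2.$$
Then $\nabla\Psi=e^{a\tilde\lambda}(\nabla\lambda,\ a\Delta)$, and
$$\langle\nabla\Psi,h\rangle=e^{a\tilde\lambda}\big(\tau|\nabla\lambda|^2+\Delta\langle H,\nabla\lambda\rangle+a\eta\tau\Delta^2\big)\ge\tfrac12e^{a\tilde\lambda}\psi^2.$$
For bounded $\tilde\lambda$, the Hessian of $\Psi$ is bounded and $|\nabla\Psi|\le C\psi$. Taylor's formula and Young's inequality give
$$\Psi(z_{m+1})\ge\Psi(z_m)+c\gamma_m\psi(z_m)^2+\gamma_m\langle\nabla\Psi(z_m),w_m\rangle-C\gamma_m|b_m|^2-C\gamma_m^2T_m^4.$$
The martingale terms have almost surely summable conditional variances, so their series converges. So does $\sum\gamma_mw_m$. Since $\Psi(z_m)$ is bounded, it converges, and $\sum\gamma_m\psi(z_m)^2<\infty$.

The function $\psi$ is Lipschitz, $h(z_m)$ is bounded, and $|b_m|\le1+|b_m|^2$. Lemma 5 therefore gives $\psi(z_m)\to0$. Convergence of $\Psi(z_m)$ then implies convergence of $\tilde\lambda_m$, and hence of $\lambda(u_m)$. ∎

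## NUMERICAL ILLUSTRATION

The following example shows that traps occur in ordinary systems. All numbers are computed directly, without simulation.

Consider a station with room for two customers. Two classes arrive at unknown rates $x$ and $y$, and the service rate is $200$. Class 2 is admitted only when the station is empty. We observe the queue length after each event, including blocked arrivals and fictitious services. With $R=x+y+200$,
$$P=\frac1R\begin{pmatrix}200&x+y&0\\200&y&x\\0&200&x+y\end{pmatrix}.$$
The middle row identifies both rates.

With $\theta=(x,y)$ this is a clock model. The recursion converges to $\theta^*$ on every compact convex set of positive rates containing $\theta^*$.

Now take $\theta=(\log x,\log y)$, the usual logit parametrization. Let the true rates be $(16,1)$, and let $\theta^\circ$ correspond to $(2,8)$. Then $\theta^*-\theta^\circ=(\log8)(1,-1)$, and (2) gives
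$$D_0(\theta^\circ)=D_2(\theta^\circ)=-\frac{840\log8}{45570},\qquad D_1(\theta^\circ)=\frac{4452\log8}{45570}.$$
The stationary distribution is proportional to $(1,\ 0.085,\ 0.0068)$. Since $0.085\cdot4452<1.0068\cdot840$, Lemma 6 applies. On a suitable polytope, with a small gain and a nearby start, the estimated rates converge to $(2,8)$ with high probability.

The cubic family is also needed in Theorem 13. Near $\theta=(1,1)$, each coordinate of
$$p(\theta)=\Big(\tfrac13+\log\theta_1,\ \ \tfrac13+\log\frac{\theta_2}{\theta_1},\ \ \tfrac13-\log\theta_2\Big)$$
is pseudolinear. This model is therefore reliable. It has rank two and is not a clock model, so the threshold of four moving events is sharp.

## CONCLUSIONS

We have determined the positive $C^1$ input models on finitely many events for which projected likelihood recursion converges regardless of the system logic and of the compact convex constraint set. At rank one, they are the monotone single-index models. At higher rank, they are the competing clocks with affine rates, together with the cubic family. The traps we construct lie on the boundary of a suitably chosen constraint set, so a model outside the list may still perform well for a particular system and a particular set. For clock models satisfying Assumption 16, identification of a vector parameter can be combined with regenerative gradient search without losing convergence to stationarity.

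## REFERENCES

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Agafonov, S. I. (2018). Hexagonal geodesic 3-webs. arXiv:1806.03072.

Artstein-Avidan, S. and Slomka, B. A. (2016). The fundamental theorems of affine and projective geometry revisited. arXiv:1604.01762.

Blaschke, W. and Bol, G. (1938). *Geometrie der Gewebe*. Springer.

Borkar, V. and Varaiya, P. (1979). Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control*, 24.

Chew, K. L. and Choo, E. U. (1984). Pseudolinearity and efficiency. *Mathematical Programming*, 28.

Fotakis, D., Kalavasis, A., Kontonis, V. and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. arXiv:2108.09805.

Graf, H. and Sauer, R. (1924). Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. *Sitzungsberichte der Bayerischen Akademie der Wissenschaften*.

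Griffiths, P. A. (1976). Variations on a theorem of Abel. *Inventiones Mathematicae*, 35.

Ivanov, V. I. (2025). Characterizations of pseudolinear and semi-strictly quasilinear functions. arXiv:2509.02497.

Mandl, P. (1974). Estimation and control in Markov chains. *Advances in Applied Probability*, 6.

Marbach, P. and Tsitsiklis, J. N. (2001). Simulation-based optimization of Markov reward processes. *IEEE Transactions on Automatic Control*, 46.

Rapcsák, T. (1991). On pseudolinear functions. *European Journal of Operational Research*, 50.

(Source). The paper under discussion, on two-time-scale identification and simulation-based optimization of Markov reward processes with an unknown parameter.
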